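# Geometric-Median Federated Learning under Byzantine Attacks: A Sharp Threshold on Local Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many local SGD steps per round the geometric-median method of Zuo et al. needs for zero optimality gap at every condition number. Let $\delta$ be the relative gradient noise and $\beta$ the fraction of attackers. Any $K>\delta^2/(1-2\beta)$ suffices. Below a constant fraction of this value, attackers who merely return the broadcast model stall training under every predetermined choice of learning rates. As $\beta\to1/2$, we also find the sharp constant. It is $1$ for a uniform rate. For flexible rates and i.i.d. smooth minibatch losses, it is a variational constant $c_*\in(0.316,0.387)$. Thus decaying the rate within a round saves over 60% of the local steps, although it increases the variance of the uploads.

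## I. Introduction

In federated learning (FL), users train a shared model locally and a center combines their uploads. The geometric median is a standard way to protect this step from Byzantine users [2]. Zuo et al. [1] showed that it gives linear convergence to the exact optimum when the noise is at most $\delta$ times the gradient norm. With condition number $\kappa$, their guarantee needs about $2\kappa^2(1+\delta^2)\ln C$ local steps per round, where

$$C=\frac{2-2\beta}{1-2\beta}=1+\frac1{1-2\beta}.$$

They also let the rate vary across users, rounds and steps. This helps in their experiments, but their bound is minimized by a uniform rate.

In the literature, the squared error of the geometric median is usually bounded by $C^2$ times the honest variance [3], [4]. Local steps are known to shrink the Byzantine error in proportion to $1/K$ [5]. Together these facts point to $K=O(\delta^2C^2)$. Exact convergence, breakdown points and error floors under relative heterogeneity are studied in [6]–[8]. On the negative side, a median of single gradients can be reversed by an attack [9], or fail under skewed noise alone [10].

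To our knowledge, no earlier work identifies the number of local steps required. A lower bound must cover unequal rates and very long steps, which can outperform constant ones [11]. Variance bounds alone cannot give the sharp answer, as they always favor equal rates.

Our contributions are the following.

- Firstly, we prove that $K>\delta^2/(1-2\beta)$ suffices for every $\kappa$. The proof improves the median's coefficient from $C^2$ to $C-1$.
- Secondly, we prove a lower bound of the same order for all $\delta$ and $\beta$. One quadratic problem in at most three dimensions defeats all learning rates at once.
- Finally, we obtain the sharp constants as $\beta\to1/2$. Variation within a round gains a factor between $2.59$ and $3.16$. Variation across users and rounds gains nothing more.

## II. System Model

There are $M$ users. A fixed set of $B=\beta M<M/2$ of them is Byzantine, and $N=M-B$ are honest, so $C=2N/(N-B)$. The task is to minimize $F:\mathbb R^p\to\mathbb R$, whose minimizer is $w^*$. User $m$ draws minibatches $\xi_m^{t,k}$, all independent, with losses $F_m(w;\xi)$. The first four assumptions are those of [1].

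**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (Strong Convexity).** $F$ is $\mu$-strongly convex.

**Assumption 3 (Unbiased Gradient).** $\mathbb E\nabla F_m(w;\xi_m^{t,k})=\nabla F(w)$.

**Assumption 4 (Bounded Variance).** $\mathbb E\|\nabla F_m(w;\xi_m^{t,k})-\nabla F(w)\|^2\le\delta^2\|\nabla F(w)\|^2$, where $\delta>0$.

**Assumption 5 (Regular Sampling).** The law of $\xi_m^{t,k}$ does not depend on $(t,k)$, and $\mathbb E\|\nabla F_m(w;\xi)-\nabla F_m(w';\xi)\|^2\le L^2\|w-w'\|^2$.

Assumption 5 is in force unless we say otherwise. We determine the threshold both with and without it.

Round $t$ of the method in [1] has two steps.

**Step 1 (Local Update).** Honest user $m$ starts at $w^t$, takes $K$ SGD steps with predetermined rates $\eta_m^{t,k}\ge0$, and uploads the result $z_m^t$. Attackers may see these uploads and send anything.

**Step 2 (Aggregation and Broadcasting).** The center broadcasts a minimizer $w^{t+1}$ of $\sum_{m=1}^M\|w-z_m^t\|$.

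In the *uniform setup* all rates are equal. In the *general setup* they are arbitrary. Zero rates are allowed, so the general setup includes any varying number $K^t\le K$ of steps.

Fix $\delta$, a rational $\beta$, and a setup.

- $K$ is **sufficient** if for all $\mu\le L$ there is a sequence $\varepsilon_t\to0$ such that, for every large $M$, some rates guarantee
$$\mathbb E\{F(w^{t+1})-F(w^*)\}\le\varepsilon_t\,(F(w^1)-F(w^*))$$
for all $t$, all instances and all attacks. Theorem 1 of [1] has this form.
- $K$ is **blocked** if there are $\mu,L,c>0$ with the following property. For every $M$ and all rates, some instance with $w^1\ne w^*$ satisfies
$$\mathbb P\{w^1=\dots=w^{T+1}\}\ge1-6T\exp(-cM)\quad\text{for all }T$$
when every attacker uploads $w^t$.

A blocked $K$ is not sufficient, since the model stays fixed for exponentially many rounds in $M$.

Our bounds all use one function. For a unit vector $e$, put $h_e(e)=1$ and

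$$h_e(x)=\frac12\left(1+\frac{\langle x-e,e\rangle}{\|x-e\|}\right),\qquad x\ne e.$$

It takes values in $[0,1]$, vanishes at $0$, and is continuous off $e$. It is nondecreasing along rays from $0$, because $sx-e$ is parallel to $x-e/s$. We write $h$ when $e=e_1$.

## III. Local-Step Thresholds and Convergence Analysis

### A. The Order of the Threshold and the Uniform Setup

**Theorem 1.** *Under Assumptions 1–4, let $K>\delta^2/(1-2\beta)$ and $\varrho=\delta\sqrt{(C-1)/K}<1$. Set every rate to $\eta/K$, where $\eta=(1-\varrho)/(24L\sqrt{(1+\delta^2)C})$. Then, for every $M$,*

$$\mathbb E\{F(w^{t+1})-F(w^*)\}\le\big(1-\mu\eta(1-\varrho)\big)^t\,(F(w^1)-F(w^*)).$$

*Proof.* We need two lemmas.

**Lemma 1.** *Let $y$ be a geometric median of $M$ points that include $X_1,\dots,X_N$, and let $\bar X$ be the mean of these $N$ points.*

*(i) If $y=\ell e$ with $\ell>0$ and $\|e\|=1$, then $\frac1N\sum_m h_e(X_m/\ell)\ge1/C$.*

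*(ii) With $S=\frac1N\sum_m\|X_m-\bar X\|^2$, we have $\|y-\bar X\|^2\le(C-1)S$ and $\|y\|^2\le\frac CN\sum_m\|X_m\|^2$.*

*Proof.* Move $y$ in direction $-e$. The one-sided derivative of $\|y-X_m\|$ is $2h_e(X_m/\ell)-1$, and each other point contributes at most $1$. The total is nonnegative, which gives (i).

For (ii), translate so that $\bar X=0$, and suppose $y=\ell e\neq0$. Put $c_m=1-2h_e(X_m/\ell)$. Since $(c_m^+)^2\le(1+c_m)/2$, Cauchy–Schwarz and (i) give

$$\ell^2=\Big(\frac1N\sum_m\|y-X_m\|c_m\Big)^2\le(\ell^2+S)(1-1/C).$$

This is the first bound, a vector form of Cantelli's inequality. The second follows from $(\|\bar X\|+\sqrt{(C-1)S})^2\le C(\|\bar X\|^2+S)$. ∎

Condition on $w^t=w$ and put $g=\nabla F(w)$. If $g=0$, the honest majority stays at $w$ and so does the median. We therefore assume $g\ne0$.

A *weight vector* is a vector $a\ge0$ with $\sum_ka_k=1$. For rates $\eta a_k$, define $X_m$ and $y$ by

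$$z_m^t=w-\eta g+\eta\|g\|X_m,\qquad w^{t+1}=w-\eta g+\eta\|g\|y.$$

Then $y$ is a geometric median of the normalized uploads, and smoothness gives

$$\mathbb EF(w^{t+1})\le F(w)-\eta\|g\|^2\big(1-\|\mathbb Ey\|-L\eta(1+\mathbb E\|y\|^2)\big).\tag{1}$$

**Lemma 2.** *Let $\theta=2L\eta\sqrt{1+\delta^2}\le1$. Under Assumptions 1–4, each honest user satisfies*

$$\|\mathbb EX_m\|\le\theta,\qquad \|X_m\|_{L^2}\le(1+\theta)\delta\|a\|+\theta.$$

*Under Assumption 5, also $\|X_m-\sum_ka_k\zeta_k\|_{L^2}\le\theta$ for some i.i.d. centered $\zeta_k$ with $\mathbb E\|\zeta_k\|^2\le\delta^2$.*

*Proof.* Let $w_k$ be the local iterates and $\hat g_k$ the stochastic gradient at $w_{k-1}$. We claim that $L\|w_k-w\|_{L^2}\le\theta\|g\|$. If this holds before step $k$, then $\|\hat g_i\|_{L^2}\le2\sqrt{1+\delta^2}\|g\|$ for $i\le k$. Summing the steps proves it for $k$.

Now split

$$\|g\|X_m=\sum_ka_k(g-\nabla F(w_{k-1}))+\sum_ka_k(\nabla F(w_{k-1})-\hat g_k).$$

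The first sum has $L^2$ norm at most $\theta\|g\|$. The second is a martingale sum with $L^2$ norm at most $(1+\theta)\delta\|a\|\|g\|$. For the last assertion, take $\zeta_k=(g-\nabla F_m(w;\xi_m^{t,k}))/\|g\|$ and use the claim with Assumption 5. ∎

In Theorem 1, $\|a\|=K^{-1/2}$ and $\theta=(1-\varrho)/(12\sqrt C)$. Thus $\|X_m\|_{L^2}\le2/\sqrt{C-1}$, and Lemma 1(ii) gives $\mathbb E\|y\|^2\le8$. It also gives

$$\|\mathbb Ey\|\le\|\mathbb E\bar X\|+\mathbb E\|y-\bar X\|\le\varrho+\theta(2+\sqrt C).$$

Since $L\eta\le\theta/2$ and $C\ge2$, the bracket in (1) is at least $1-\varrho-6\theta\sqrt C=(1-\varrho)/2$. The inequality $\|g\|^2\ge2\mu(F(w)-F(w^*))$ finishes the proof. ∎

**Theorem 2.**

*(a) In the general setup, $K$ is blocked if $(1+\delta^{-2})^K<C$ or if $K\le\delta^2C/3200$. The instance does not depend on the rates.*

*(b) Fix $\delta$ and $\epsilon\in(0,1/2)$, and let $C$ be large enough. Every $K\le(1-\epsilon)\delta^2C$ is blocked in the uniform setup. Without Assumption 5, it is also blocked in the general setup.*

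*Proof.* We first reduce arbitrary rates to weighted sums.

A *noise scheme* assigns to each weight vector $a\in\mathbb R^K$ independent, centered, finitely supported vectors $\zeta_1,\dots,\zeta_K$ in $\operatorname{span}(e_1,e_2)\subset\mathbb R^3$. Each law must be invariant under a sign change of the second coordinate. The vectors must be bounded uniformly in $a$ and $k$, with $\sup_{a,k}\mathbb E\|\zeta_k\|^2<\delta^2$. Write $X=\sum_ka_k\zeta_k$.

**Lemma 3.** *Suppose that a noise scheme and a number $q>1/C$ satisfy*

$$q\le\mathbb Eh(X+Ve_3)\le1-q\tag{2}$$

*for every real $V\ne0$ and every weight vector allowed by the setup. Then $K$ is blocked under Assumptions 1–4. If all these $\zeta_k$ share one law, the instance satisfies Assumption 5 and does not depend on the rates.*

*Proof.* We add a stiff third coordinate, which throws any user who leaves the linear regime sideways.

*The instance.* Put $\epsilon_0=(q-1/C)/3$. Let $\sigma,\sigma'$ be i.i.d., independent of $\zeta$, and uniform on a symmetric finite grid in $[-1,1]$. Take the grid narrow enough that $\mathbb E\|\zeta\|^2+2\mathbb E\sigma^2\le\delta^2$. Give it enough points that, for some $\lambda\in(0,1/2)$, every interval of length $20\lambda$ has probability at most $\epsilon_0/K$.

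For $\kappa\ge1$, the sample loss is $\frac12w^THw$, where

$$H=G+\kappa(1+\sigma')e_3e_3^T,\qquad G=\begin{pmatrix}1-\zeta^{(1)}&-\zeta^{(2)}&-\sigma\\-\zeta^{(2)}&1+\zeta^{(1)}&0\\-\sigma&0&0\end{pmatrix}.$$

Here $\zeta$ follows the law that the scheme assigns to the current step and the user's normalized rates. We have $\mathbb EH=\operatorname{diag}(1,1,\kappa)$ and

$$\mathbb E\|(H-\mathbb EH)w\|^2=\mathbb E\|\zeta\|^2(w_1^2+w_2^2)+\mathbb E\sigma^2(w_1^2+w_3^2+\kappa^2w_3^2)\le\delta^2\|\nabla F(w)\|^2.$$

The assumptions hold with $\mu=1$ and $L=\kappa\sqrt{1+\delta^2}$. Start at $w^1=e_1$.

*Linearization.* Consider a user starting at $e_1$ with rates $\eta_k=\eta a_k$, where $\eta>0$. Its displacement $D_k$ and an approximation $\tilde D_k$, both initially zero, obey

$$D_k=(I-\eta_kH_k)D_{k-1}-\eta_kG_ke_1,$$
$$\tilde D_k=(I-\eta_k(H_k-G_k))\tilde D_{k-1}-\eta_kG_ke_1.$$

Explicitly, $\tilde D_K=\eta(X-e_1)+v_Ke_3$, where $v_0=0$ and

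$$v_k=(1-\eta_k\kappa(1+\sigma_k'))v_{k-1}+\eta_k\sigma_k.$$

Let $Q_0=0$ and $Q_k=(1+\eta_k\kappa)Q_{k-1}+\eta_k$. Let $A$ be a uniform bound on $\|G_k\|+2$. Induction gives $\|\tilde D_k\|\le A^kQ_k$. Moreover,

$$D_k-\tilde D_k=(I-\eta_kH_k)(D_{k-1}-\tilde D_{k-1})-\eta_kG_k\tilde D_{k-1}.$$

As $\eta_kQ_{k-1}\le Q_k/\kappa$, a second induction gives

$$\|D_k-\tilde D_k\|\le kA^kQ_k/\kappa.\tag{3}$$

*No cancellation.* Condition on the past, and put $S=(1+\eta_k\kappa)|v_{k-1}|+\eta_k$. Suppose that $\eta_k$ or $\eta_k\kappa|v_{k-1}|$ is at least $S/10$. Then $|v_k|<\lambda S$ confines one of $\sigma_k,\sigma_k'$, given the other, to an interval of length $20\lambda$. Otherwise $|v_{k-1}|\ge0.8S$, and so $|v_k|\ge S/2$.

Consequently $|v_K|\ge\lambda^KQ_K>0$ with probability at least $1-\epsilon_0$.

*Freezing the median.* Let $u=D_K/\|D_K\|$, with $u=0$ if $D_K=0$. Let $\tilde u=\tilde D_K/\|\tilde D_K\|$ if $v_K\ne0$, and $\tilde u=0$ otherwise. For $\kappa\ge2K(A/\lambda)^K/\epsilon_0$, inequality (3) gives $\mathbb E\|u-\tilde u\|\le3\epsilon_0$, whatever the rates.

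The variable $v_K$ is symmetric and independent of $X$. With the symmetry of $X$, this makes $\mathbb E\tilde u$ parallel to $e_1$. Applying (2) with $V=v_K/\eta$ gives $\|\mathbb E\tilde u\|\le1-2q$. Hence

$$\|\mathbb Eu\|\le1-2/C-3\epsilon_0=B/N-3\epsilon_0.$$

This also holds for a user whose rates are all zero.

By Hoeffding's inequality in each coordinate, the honest vectors satisfy $\|\sum_m u_m\|<B$ except with probability $6\exp(-cM)$. The attackers place $B$ points at $e_1$, so every directional derivative of the median objective at $e_1$ is then positive. The median is therefore $e_1$. A union bound over rounds completes the proof. ∎

The next distribution supplies a large jump for every weight vector at once.

**Lemma 4.** *For $C\ge20$, let $Y\in\{0,\dots,2n\}$ satisfy $\mathbb P(Y\ge j)=20/(Cj)$ for $1\le j\le2n$. Then $\mathbb EY\le20(1+\ln2n)/C$ and $\mathbb EY\le\mathbb EY^2\le80n/C$. For independent copies $Y_k$ and any weight vector with at most $n$ entries,*

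$$\mathbb P(\max_ka_kY_k\ge1)\ge1-\exp(-5/C).$$

*Proof.* The moment bounds follow by summing tails. Weights of size at least $1/(2n)$ have total mass at least $1/2$. For each of them, $\lceil1/a_k\rceil\le\min(2n,2/a_k)$, so $\mathbb P(a_kY_k\ge1)\ge10a_k/C$. Now use independence. ∎

*Part (a).* Take $F(w)=w^2/2$. Let the sample loss be $0$ with probability $\delta^2/(1+\delta^2)$, and $(1+\delta^2)F$ otherwise. An honest user stays put with probability at least $(1+\delta^{-2})^{-K}$. Suppose this exceeds $1/C$. Then more than $B+N/C=M/2$ uploads equal $w^t$, except with probability $\exp(-cM)$. This proves the first condition.

Now let $K\le\delta^2C/3200$. If $C<400$, then $K<\delta^2/8$ and the first condition applies. For $C\ge400$, choose

$$(n,\phi)=\begin{cases}(K,\ 1),&\delta\le1,\\(\lfloor C/400\rfloor,\ 2/(1+\delta^2)),&\delta>1.\end{cases}$$

Declare each step *active* independently with probability $\phi$. Put $W_k=(1+2\mathbb EY-2Y_k)/\phi$ on active steps and $W_k=0$ otherwise. Let $\zeta_k=(1-W_k)e_1$. Then $\mathbb EW_k=1$ and $\mathbb EW_k^2\le(1+320n/C)/\phi<1+\delta^2$.

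With probability at least $1/2$, at most $n$ steps are active. For $\delta>1$ this follows from Markov's inequality, as $K\phi\le n/2$. Condition on such an active set.

If the active weights are all zero, then $\sum a_kW_k=0$. Otherwise, normalize them and note that $\mathbb EY\le0.2$. Lemma 4 gives $\sum a_kW_k\le0$ with probability at least $4.9/C$. Markov's inequality gives $\sum a_kW_k\ge0$ with probability at least $0.6$.

For $V\ne0$, we have $h(X+Ve_3)\ge1/2$ on the first event and $h(X+Ve_3)\le1/2$ on the second. Thus (2) holds with $q=1.2/C$.

*Part (b).* From now on, $o(1)$ refers to $C\to\infty$ with $\delta,\epsilon$ fixed, uniformly in $a$.

**Lemma 5.** *Suppose that $\mathbb E\|X\|=o(1)$ and $q\le2/C$, and fix $V_0>0$. For large $C$, the upper bound in (2) holds for all $V$, and the lower bound holds for $|V|\ge V_0$.*

*Proof.* With probability $1-o(1)$ we have $\|X\|<1$. On this event $h\le1/2$, and for $|V|\ge V_0$ also $h\ge\frac12(1-2/\sqrt{4+V_0^2})$. ∎

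By (a), we may assume $K>\delta^2C/3200$. We adapt the rare-jump example that makes Chebyshev's inequality tight for sample means [12]. Let $s=(1-\epsilon)^{-1/5}$, and take independent Bernoulli variables $J_k$ with means

$$\pi_k=s^{-3}\delta^2\,(2a_k/K-1/K^2)^+\le s^{-3}\delta^2a_k^2.$$

Put $\zeta_k=(s/a_k)(J_k-\pi_k)e_1$, with $\zeta_k=0$ if $\pi_k=0$. Then $\|\zeta_k\|\le2sK$ and $\mathbb E\|\zeta_k\|^2\le\delta^2/s$. In the uniform setup these laws coincide.

The sum $P=\sum\pi_k$ lies between $s^{-3}\delta^2/K$ and twice that value, so $\mathbb E\|X\|=o(1)$. With probability at least $1-\exp(-P)$, some $J_k=1$. The first coordinate of $X$ is then at least $s(1-P)\ge(1+s)/2$. For a small fixed $V_0$, this gives $h(X+Ve_3)\ge1/s$ whenever $|V|\le V_0$. Therefore

$$\mathbb Eh(X+Ve_3)\ge(1-o(1))s^{-4}\delta^2/K\ge(s-o(1))/C.$$

Lemmas 5 and 3 apply with $q=\sqrt s/C$. ∎

**Remark 1.**

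**1)** In either setup, the least sufficient $K$ is $\Theta(1+\delta^2/(1-2\beta))$. A single step is sufficient if $\delta^2<1-2\beta$ and blocked if $\delta^2>1-2\beta$.

**2)** The condition number of the hard instances must grow with $C$, by Theorem 1 of [1]. Lemma 3 takes it super-exponentially large in $K$ only to cover long steps. If all rates are at most $2/L$, use $\kappa=1$ in the construction and declare $L\ge4AK$. The same recursions give $\|D_K-\tilde D_K\|\le4A^2\eta^2$. The noise of the largest step gives $|v_K|\ge\lambda\eta/K$ with probability at least $1-\epsilon_0$. So $L/\mu\ge16A^2K^2/(\lambda\epsilon_0)$ suffices, which is polynomial in $C$ for fixed $\delta$ and $\epsilon$.

### B. The General Setup

A *profile* is a nonincreasing function $b:[0,1]\to[0,\infty)$ with positive integral. Define

$$\Lambda(b)=\sup_{x\in\mathbb R^2\setminus\{0\}}\frac{\int_0^1h(b(u)x)\,du}{\|x\|^2\big(\int_0^1b(u)\,du\big)^2},\qquad c_*=\inf_b\Lambda(b).$$

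Rescaling $b$ leaves $\Lambda(b)$ unchanged. By rotational symmetry, so does taking the supremum in a higher dimension. Section IV shows that $0.316<c_*<0.387$.

**Theorem 3.** *Fix $\delta$, $\epsilon\in(0,1/2)$ and a profile $b$. For all large enough $C$, the following hold.*

*(a) Every $K\ge(1+\epsilon)\Lambda(b)\delta^2C$ is sufficient. Rates proportional to $b(k/K)$, common to all users and rounds, give linear convergence in every dimension once $M\ge C^3$.*

*(b) Every $K\le(1-\epsilon)c_*\delta^2C$ is blocked in the general setup, by an instance that does not depend on the rates.*

*Proof of (a).* Normalize $\int b=1$ and put $s=(1+\epsilon)^{1/5}$. Take weights $a_k\propto b(k/K)$, and choose $\eta$ so that $\theta=C^{-2}$ in Lemma 2. Implicit constants below depend only on $\delta,\epsilon,b$.

We have $\|a\|^2=O(1/K)$. By monotonicity of $b$, and of $h_e$ along rays,

$$\sum_kh_e(a_kx)\le(1+o(1))\Lambda(b)\|x\|^2/K\quad\text{for all }x,e.\tag{4}$$

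*Smoothing.* Let $r=(s^{-1}-s^{-2})/3$. Let $\chi(x)\in[0,1]$ be a smooth function of $\|x-e/s\|^2$ that equals $1$ within distance $r$ of $e/s$ and $0$ beyond distance $2r$. Set

$$\psi_e(x)=\chi(x)h_e(s^2x)+(1-\chi(x))h_e(sx).$$

Then $h_e(sx)\le\psi_e(x)\le h_e(s^2x)$. Each term is used only at distance at least $r$ from its singularity. So the first three derivatives of $\psi_e$ have operator norm $O(1)$, in every dimension.

*One user.* We use a Lindeberg-type telescoping sum. Take $\zeta_k$ from Lemma 2 and let $S_k=\sum_{i\le k}a_i\zeta_i$. The function $x\mapsto\psi_e(S_{k-1}+x)-\psi_e(x)$ has Hessian of norm $O(\|S_{k-1}\|)$. Expand it at $0$ and evaluate at $a_k\zeta_k$. The linear term has mean zero and $\psi_e(0)=0$, so

$$\mathbb E\{\psi_e(S_k)-\psi_e(S_{k-1})-\psi_e(a_k\zeta_k)\}\le O(a_k^2\|a\|).$$

Sum over $k$. The $\zeta_k$ share one law, so (4) can be applied inside a single expectation. With Lemma 2, this yields

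$$\mathbb E\psi_e(X_m)\le(s^4+o(1))\frac{\Lambda(b)\delta^2}{K}+O(K^{-3/2})+O(C^{-2})\le\frac1{\sqrt s\,C}.\tag{5}$$

*All directions.* For fixed $x$, $\psi_e(x)$ depends on $e$ only through $\tau=\langle e,x/\|x\|\rangle$. It is $O(1)$-Lipschitz in $\tau$, since $\chi$ has bounded support and

$$|\partial_\tau h_e(x)|=\frac{\|x\|^2\,\big|\|x\|-\tau\big|}{2\|x-e\|^3}\le\frac12\Big(1+\frac1{\|x-e\|}\Big)^2.$$

For independent $X_m$ and $[0,1]$-valued functions that are $A$-Lipschitz in $\tau$, the symmetrization and contraction inequalities [14] give

$$\mathbb E\sup_{\|e\|=1}\Big|\frac1N\sum_m\big(\psi_e(X_m)-\mathbb E\psi_e(X_m)\big)\Big|\le\frac{4A+2}{\sqrt N}.\tag{6}$$

*Descent.* If $\|y\|\ge1/s$, Lemma 1(i) with $e=y/\|y\|$ gives $\frac1N\sum_m\psi_e(X_m)\ge1/C$. By (5), (6) and Markov's inequality, this has probability $O(C/\sqrt N)=o(1)$.

Lemmas 1(ii) and 2 give $\mathbb E\|y\|^2=O(1)$. Hence $\mathbb E\|y\|\le1/s+o(1)$ by Cauchy–Schwarz. For large $C$, the bracket in (1) is at least $(1-1/s)/2$. The expected gap thus contracts by the factor $1-\mu\eta(1-1/s)$ in each round. ∎

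*Proof of (b).* Padding with zero rates, we may take $K=\lfloor(1-\epsilon)c_*\delta^2C\rfloor$. Put $s=(1-\epsilon)^{-1/5}$, $\omega=1-1/s$ and $R=640/\omega^3$.

*One law against all bounded profiles.* Let $\mathcal P$ be the convex, weakly compact set of probability laws on $[0,R]$ with mean at least $1/s$. On $\mathbb R^3$, define

$$h_j(x)=\inf_{x'}\{h(x')+j\|x-x'\|\}.$$

These functions are nonnegative and $j$-Lipschitz. They are at most $h$, and increase to $h$ off $e_1$.

Each $\nu\in\mathcal P$ is the law of the values of a profile. So some nonzero $x$ in the plane satisfies $\|x\|^{-2}\int h(bx)\,d\nu(b)>c_*/s^3$. Enlarging $x$ slightly, we may assume $\nu\{b:bx=e_1\}=0$. The strict inequality then holds for some $h_j$, and on a neighborhood of $\nu$. By compactness, one $j$ and finitely many points $x_i$ serve all of $\mathcal P$.

The vectors $\big(\|x_i\|^{-2}\int h_j(bx_i)\,d\nu\big)_i$, for $\nu\in\mathcal P$, form a compact convex set. It misses the orthant where all coordinates are at most $c_*/s^3$. A separating hyperplane gives $\pi_i\ge0$ with

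$$\sum_i\pi_i\|x_i\|^2=1,\qquad\sum_i\pi_i\int h_j(bx_i)\,d\nu(b)\ge c_*/s^3\quad\text{for all }\nu\in\mathcal P.\tag{7}$$

Split each $\pi_i$ equally between $x_i$ and its mirror image in the first axis. This preserves (7). None of these choices depends on $C$.

*The noise.* Let $\zeta'=Kx_i$ with probability $\delta^2\pi_i/(sK^2)$, and $\zeta'=0$ otherwise. Independently take $Y$ from Lemma 4, with $n=\lceil K/R\rceil$. Let $\zeta$ be $\zeta'+(2/\omega)Ye_1$ minus its mean. Then

$$\mathbb E\|\zeta\|^2\le\frac{\delta^2}s+\frac{320n}{\omega^2C}\le(1-\omega/2)\delta^2+o(1).$$

Both $\mathbb E\|\zeta'\|$ and $\mathbb EY$ are $o(1)$. So i.i.d. copies of $\zeta$ form a noise scheme to which Lemma 5 applies. It remains to prove the lower bound in (2) for $|V|\le V_0$. Call a weight *heavy* if it exceeds $R/K$.

*Case 1: the heavy weights have mass at least $\omega$.* There are at most $n$ of them. By Lemma 4, some $a_kY_k\ge\omega$ with probability at least $(5-o(1))/C$. Independently, all $\zeta_k'$ vanish with probability $1-o(1)$. When both happen, the first coordinate of $X$ is at least $2-o(1)$, so $h\ge1/2$. Thus $\mathbb Eh(X+Ve_3)\ge2/C$.

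*Case 2: their mass is less than $\omega$.* Put $b_k=0$ for heavy weights and $b_k=Ka_k$ otherwise. The empirical law of the $b_k$ lies in $\mathcal P$.

Consider the event that $\zeta_k'=Kx_i$ and all other $\zeta'$ vanish. These events are disjoint, and their probabilities are $\delta^2\pi_i/(sK^2)$ times a common factor $1-o(1)$. Given such an event, $X+Ve_3$ differs from $Ka_kx_i$ by at most $V_0+o(1)$ in expected norm. The conditional mean of $h$ is therefore at least $h_j(b_kx_i)-jV_0-o(1)$. Summing over $k$ and $i$ and using (7),

$$\mathbb Eh(X+Ve_3)\ge\frac{\delta^2}{sK}\Big(\frac{c_*}{s^3}-jV_0\sum_i\pi_i-o(1)\Big)\ge\frac{\sqrt s}{C}$$

for a small fixed $V_0$ and large $C$. Lemma 3 with $q=\sqrt s/C$ completes the proof. ∎

**Remark 2.**

**1)** For fixed $\delta$ and $\beta\to1/2$, the least sufficient $K$ is $(c+o(1))\,\delta^2/(1-2\beta)$, with $c$ as follows.

| | Uniform setup | General setup |
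|---|---|---|
| Assumptions 1–4 | $1$ | $1$ |
| Assumptions 1–5 | $1$ | $c_*$ |

**2)** Under equal rates, one jump size is just large enough to cancel a round's progress, whichever step it hits. Under unequal rates, a fixed noise law cannot be tuned to all steps at once. Counting how many weights a jump overcomes is an idea from the classical theory of weighted averages [13].

## IV. Numerical Results

The numbers in this section are derived analytically.

**Proposition 1.** $\big(2-\exp(-3/2)\big)^{-2}\le c_*\le(\ln5)^{-2}$. *In particular, $0.316<c_*<0.387$.*

*Proof.* For the upper bound, take $b(u)=1/(1+4u)$, so that $\int b=(\ln5)/4$. Put $r_\tau=\|x-\tau e_1\|$. For almost every $\tau$, we have $h(x/\tau)=\frac12(1-\partial_\tau r_\tau)$. Hence

$$\Psi:=\int_0^1h(b(u)x)\,du=\frac{4+r_1-r_5}8.$$

Using $5r_1^2-r_5^2=4\|x\|^2-20$, we obtain

$$4(\|x\|^2-16\Psi)=4(1-r_1)^2+(r_1+r_5-4)(4+r_1-r_5).$$

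The right side is nonnegative by the triangle inequality. So $\Psi\le\|x\|^2/16$ and $\Lambda(b)\le(\ln5)^{-2}$.

For the lower bound, regard any profile as a random variable $b$, scaled so that $\sup_x\mathbb Eh(bx)/\|x\|^2=1$. Taking $x=e_1/t$ gives $\mathbb P(b\ge t)\le t^{-2}$. Taking $x\perp e_1$ with $x\to0$ gives $\mathbb Eb^2\le4$. With $\tau=\exp(3/2)$,

$$\mathbb Eb\le\int_0^\tau(1-t/\tau)\min(1,t^{-2})\,dt+\frac{\mathbb Eb^2}{2\tau}\le2-\frac3\tau+\frac2\tau.$$

Since $\Lambda(b)=(\mathbb Eb)^{-2}$, the claim follows. ∎

The profile used above is the schedule $\eta_m^{t,k}\propto1/(K+4k)$. For the same total step, its noise variance is about 24% larger than that of a uniform rate. Yet, as $\beta\to1/2$, it needs less than 39% as many local steps.

Away from this limit, take $\beta=0.4$, $\delta=1$ and $L/\mu=100$. The guarantee in [1] requires more than 71,000 local steps per round. Theorem 1 requires six, at the price of a slower contraction per round. Theorem 2(a) shows that two are not enough.

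## V. Conclusion

In this paper, we showed that geometric-median FL needs $\Theta(1+\delta^2/(1-2\beta))$ local steps for zero optimality gap at all condition numbers, uniformly in the number of users. We also determined the leading constant near the breakdown point, for both uniform and arbitrary learning rates. A closed form for $c_*$ and the threshold at a prescribed condition number remain open.

## References

[1] S. Zuo, R. Fan, H. Hu, N. Zhang, and S. Gong, "Federated learning robust to Byzantine attacks: Achieving zero optimality gap," arXiv:2308.10427.

[2] K. Pillutla, S. M. Kakade, and Z. Harchaoui, "Robust aggregation for federated learning," *IEEE Trans. Signal Process.*, 2022.

[3] S. Minsker, "Geometric median and robust estimation in Banach spaces," *Bernoulli*, 2015.

[4] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337.

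[5] Y. Allouah et al., "Byzantine-robust federated learning: Impact of client subsampling and local updates," arXiv:2402.12780.

[6] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," arXiv:2006.09365.

[7] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," arXiv:2309.13591.

[8] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," arXiv:2604.10179.

[9] C. Xie, S. Koyejo, and I. Gupta, "Fall of empires: Breaking Byzantine-tolerant SGD by inner product manipulation," arXiv:1903.03936.

[10] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," arXiv:2012.10333.

[11] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule," arXiv:2309.07879.

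[12] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

[13] B. Jamison, S. Orey, and W. Pruitt, "Convergence of weighted averages of independent random variables," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1965.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991, Chapters 4 and 6.
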